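# Tight Bounds for Preferred Deals on Shared Inventory Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal lets an advertiser pick impressions ahead of other buyers, at a fixed price and with a minimum purchase. We determine what fraction of the constraint-aware social welfare such deals can earn when the constraints of $n$ buyers refer to the same categories of inventory. We allow budgets and downward-closed convex constraints, and assume that private value components are independent of one another and of the category. If constraints concern only the volume bought in each category, the worst-case fraction is $(1+o(1))\ln\ln n/\ln n$, with or without an additive common value. If they may also involve a buyer's private type, it is $(1+o(1))\sqrt{\pi/(2n)}$ without a common value and exactly $1/n$ with one. The hard instances need only targeting constraints and i.i.d. private values. In particular, the $1/3$ guarantee that Deng, Lahaie and Mirrokni state for additive correlation does not hold for general convex constraints.

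## 1 Introduction

Publishers of display ads divide their inventory into categories, such as sections of a site or groups of users. Advertisers express their requirements in these terms: a campaign may target a few categories, or cap its volume in each. A *preferred deal* gives an advertiser an early look at the inventory in return for a commitment to buy some quantity at a fixed price. The publisher controls the priority order, the prices and the quantities, but the advertiser decides which impressions to take.

Mirrokni and Nazerzadeh [2017] formalized the design of these deals. Deng *et al.* [2019] added budgets and convex constraints, citing volume constraints on subcategories of inventory as a motivation. They compare revenue with the *constraint-aware social welfare*, the largest welfare compatible with all budgets and constraints. They give a $1/2$ guarantee for independent buyers, and state without proof a $1/3$ guarantee when values share an additive common component. For arbitrary correlation they show that deals may earn only an $O(1/n)$ fraction. They ask for better ratios or matching lower bounds.

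Their independence assumption covers each buyer's whole view of an impression, including its role in her constraint. It therefore generally fails when two buyers constrain the same category, even if their values are independent. Their additive model restricts only the values, and does admit shared categories.

We find the optimal ratios for shared categories, including the leading constants. We assume that constraints are convex and downward closed, and that private types are independent of one another and of the category. A *category constraint* restricts the volumes that a buyer receives from the categories. A *local constraint* may also refer to her private type.

| | No correlation | Additive correlation |
|---|---|---|
| Category constraints | $(1+o(1))\dfrac{\ln\ln n}{\ln n}$ | $(1+o(1))\dfrac{\ln\ln n}{\ln n}$ |
| Local constraints | $(1+o(1))\sqrt{\dfrac{\pi}{2n}}$ | $\dfrac1n$ |

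*Table 1: Worst-case ratio of optimal deal revenue to constraint-aware social welfare (Theorems 1–3).*

No entry is a constant. The first row is already attained when values are i.i.d., there are no budgets, and each buyer merely names the categories she accepts. The entry $1/n$ is what the publisher can get from a single buyer. It is attained even when each constraint depends only on the buyer's own value, and it contradicts Theorem 2 of Deng *et al.* for every $n\ge4$. We do not contradict their Theorem 1 under the independence assumption described above.

We also give a condition that restores a guarantee independent of $n$. If each buyer can use at most $d$ categories, the worst-case ratio lies between $(1+d^{1/3})^{-3}$ and $1/d$ (Theorem 4).

The guarantees come from one framework, which assigns value thresholds to buyers and serves them from the highest threshold down. An impression lost to a buyer of comparable value is charged to the revenue which that buyer pays. The ratio is then governed by losses to buyers of much smaller value, and our examples show that these losses cannot be reduced.

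**Related Work** The closest work is that of Deng *et al.* [2019], whose benchmark and pricing at average value we adopt. Kim *et al.* [2021] give constant-factor deals for independent and common-value buyers, in the journal version of Mirrokni and Nazerzadeh [2017].

Deals are closely related to prophet inequalities. Our examples use geometrically spaced values of decreasing probability, as do the classical $1/n$ bound for arbitrary correlation [Hill and Kertz, 1992] and, in a similar spirit, the example of Deng *et al.* Without constraints, an additive common component costs only a constant factor [Immorlica *et al.*, 2020; Correa *et al.*, 2026], while a multiplicative one can cost a factor of $n$ [Correa *et al.*, 2026]. Constant guarantees also fail when the number of bidders is uncertain [Hajiaghayi *et al.*, 2007] or their distribution is unknown [Babaioff *et al.*, 2011]. Our first example exploits the former difficulty, since the number of competitors varies by category, but it must also defeat a publisher who chooses the order.

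Several ingredients of our framework have precedents. Babaioff *et al.* [2011] spread descending prices over all scales. Peng and Tang [2022] combine independent arrival times with a decreasing threshold. Immorlica *et al.* [2020] discard buyers at random. The constant in Theorem 2 comes from the same Gaussian integral as the expected number of maximal points of a planar sample [Devroye, 1993]. Our proofs use none of these results.

## 2 Preliminaries

An impression is a tuple $k=(\theta,t_1,\dots,t_n)$ consisting of a *category* $\theta$ and a *private type* $t_i$ for each buyer. Impressions are divisible and the total supply is $1$, so the inventory is a probability distribution. We assume that $\theta,t_1,\dots,t_n$ are independent and finitely supported. Buyer $i$ has value
$$v_i=\eta(\theta)+\nu_i(t_i),\qquad \eta,\nu_i\ge0,$$
and budget $B_i\in(0,\infty]$. This is *additive correlation*, and we call the case $\eta\equiv0$ *no correlation*. Our examples have rational probabilities, so they can be written as finite sequences of impressions, as in Deng *et al.* [2019].

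An allocation to buyer $i$ is a function $x_i$ from impressions to $[0,1]$. It must lie in a nonempty compact convex set $\mathcal P_i$. We assume that $\mathcal P_i$ is *downward closed*: if $x\in\mathcal P_i$ and $0\le x'\le x$, then $x'\in\mathcal P_i$.

**Definition 1** (Constraints). *The set $\mathcal P_i$ is a* local constraint *if membership of $x$ depends only on $\mathbb E[x\mid\theta,t_i]$. It is a* category constraint *if membership depends only on $\mathbb E[x\mid\theta]$. It is a* targeting constraint *if it only requires $x$ to vanish outside a given set of pairs $(\theta,t_i)$.*

Category constraints and targeting constraints are local, and all constraints in this paper are local.

**Definition 2** (Constraint-aware Social Welfare). *$\mathsf{CAW}$ is the maximum of $\sum_i\mathbb E[v_ix_i]$ subject to $\sum_i x_i\le1$ and, for every $i$, to $x_i\in\mathcal P_i$ and $\mathbb E[v_ix_i]\le B_i$.*

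**Definition 3** (Preferred Deals). *The publisher orders a subset of the buyers and offers each a price $p_i$ and a minimum quantity $\mu_i$. Buyer $i$ faces the remaining supply $r_i=1-\sum_{j\text{ before }i}y_j$. She observes $(\theta,t_i)$ and purchases $y_i=\chi_i(\theta,t_i)\,r_i$ for some $\chi_i\in[0,1]$. She maximizes $\mathbb E[(v_i-p_i)y_i]$ subject to*
$$y_i\in\mathcal P_i,\qquad \mathbb E[y_i]\ge\mu_i,\qquad p_i\,\mathbb E[y_i]\le B_i .$$
*She declines if this problem is infeasible or its optimum is negative.*

As in Deng *et al.*, an indifferent buyer accepts and buys the smallest optimal quantity. Remaining ties follow any fixed measurable rule that depends only on her deal and on $r_i$.

The form of $y_i$ costs the buyer nothing. Given any $y\in\mathcal P_i$ with $y\le r_i$, the choice $\chi_i=\mathbb E[y\mid\theta,t_i]/\mathbb E[r_i\mid\theta,t_i]$, with $0/0=0$, gives a purchase in $\mathcal P_i$ of the same quantity and value. Note also that $r_i$ depends on the impression only through $\theta$ and the types of earlier buyers.

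Let $\mathsf{OPT}$ be the supremum of the revenue $\sum_ip_i\mathbb E[y_i]$ over all sequences of deals. The *worst-case ratio* of a class of instances is the infimum of $\mathsf{OPT}/\mathsf{CAW}$ over its members with $\mathsf{CAW}>0$. Buyer $i$ *clears* impression $k$ if $y_i(k)=r_i(k)$.

**Lemma 1.** *Revenue is at most $\sum_i\mathbb E[v_iy_i]$. If a buyer with a targeting constraint buys a positive amount at value $v$, she clears every targeted impression that she values above $v$.*

*Proof.* The first claim holds because utilities are nonnegative. If the second failed, she could exchange a little of the impression of value $v$ for the same quantity of a better one. This raises her value at the same payment. ∎

Our examples use no other property of buyer behavior. They hold under every tie-breaking rule, even if buyers observe the entire impression.

## 3 Descending-Threshold Framework

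A constrained buyer need not take everything above a threshold. The publisher can nevertheless keep her above one while collecting her full value.

**Lemma 2.** *For every supply $r_i$ and every $\tau\ge0$ there is an offer, possibly no deal, under which:*

1. *buyer $i$ pays $\mathbb E[v_iy_i]$;*
2. *$y_i=0$ wherever $v_i\le\tau$;*
3. *$\mathbb E[v_iy_i]\ge\mathbb E[(v_i-\tau)^+x\,r_i]$ for every $x\in\mathcal P_i$ with $\mathbb E[v_ix]\le B_i$.*

*Proof.* Let
$$g(\mu)=\max\{\mathbb E[v_iy]:\ y\in\mathcal P_i,\ y\le r_i,\ \mathbb E[y]=\mu\}.$$
This function is concave and upper semicontinuous on a compact interval, hence continuous, and $g(0)=0$. Let $\mu^\circ$ be the smallest maximizer of $g(\mu)-\tau\mu$. By concavity, $g(\mu)-\tau\mu$ is strictly increasing on $[0,\mu^\circ]$. Choose $\mu\in[0,\mu^\circ]$ with $g(\mu)=\min\{B_i,g(\mu^\circ)\}$.

If $\mu=0$, offer no deal. Otherwise offer quantity $\mu$ at price $g(\mu)/\mu$. Since $g(\mu')/\mu'$ is nonincreasing, the buyer's best utility is zero and is attained at quantity $\mu$. She obtains and pays $g(\mu)$, which proves (1).

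Suppose that she bought a quantity $\beta>0$ at values at most $\tau$. Removing it would show $g(\mu-\beta)\ge g(\mu)-\tau\beta$, contradicting strict monotonicity. This proves (2).

Finally, $x\,r_i\mathbf 1\{v_i>\tau\}$ lies in $\mathcal P_i$ and is at most $r_i$. Hence
$$g(\mu^\circ)\ge g(\mu^\circ)-\tau\mu^\circ\ge\mathbb E[(v_i-\tau)^+x\,r_i].$$
The right side is also at most $B_i$, which proves (3). ∎

We call this offer the *deal with threshold $\tau$*.

> **Algorithm 1: Descending thresholds**
>
> **Input:** $\delta\in(0,1)$, score distributions $D_1,\dots,D_n$, and a nondecreasing map $\varphi$ from scores to $[0,\infty)$.
>
> 1. Drop each buyer independently with probability $\delta$.
> 2. For each remaining buyer $i$, independently draw $s_i\sim D_i$ and set $\tau_i=\varphi(s_i)$.
> 3. Serve these buyers by decreasing score, breaking ties by index. Offer buyer $i$ the deal with threshold $\tau_i$.

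Write $\mathsf{ALG}$ for its expected revenue, so $\mathsf{ALG}\le\mathsf{OPT}$. Let $U(\theta)=\mathbb E[\sum_iv_iy_i\mid\theta]$, where the expectation includes the random draws. By Lemma 2(1), $\mathsf{ALG}=\mathbb E[U(\theta)]$.

### 3.1 Reference Allocations and Blocking

**Definition 4** (Reference Allocation). *A reference allocation consists of functions $x_j(\theta,t_j)$ in $\mathcal P_j$ such that*
$$\mathbb E[v_jx_j]\le B_j,\qquad \sum_j\mathbb E[x_j\mid\theta]\le1,\qquad\sum_j\mathbb E[v_jx_j]=\mathsf{CAW}.$$

One always exists: take $x_j=\mathbb E[x_j^*\mid\theta,t_j]$ for an optimal solution $x^*$ in Definition 2.

Dropping buyers lets us bound the value sold ahead of a buyer, whatever her score.

**Lemma 3.** *Condition on $\theta$, on $t_j$, and on buyer $j$ remaining with a given score. Then $\sum_{i\text{ before }j}v_iy_i$ has expectation at most $U(\theta)/\delta$.*

*Proof.* Fix the draws of the other buyers. Those ahead of $j$ make the same purchases as they would if $j$ were dropped, and these purchases do not depend on $t_j$. The expectation is therefore at most $\mathbb E[\sum_iv_iy_i\mid\theta,\ j\text{ dropped}]$. This is at most $U(\theta)/\delta$. ∎

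Fix $\Lambda>1$. Call a remaining buyer $i\ne j$ a *cheap blocker* for score $s$ and value $v$ if
$$s_i\ge s\quad\text{and}\quad\tau_i<v_i<v/\Lambda .$$
Let $\sigma_j(s,v,\theta)$ be the probability, given $\theta$, that there is no cheap blocker.

**Lemma 4.** *For each $j$ and $v>0$, let $J_j(v)$ be a possibly empty interval of scores on which $\varphi\le v$, and suppose that it has $D_j$-probability at most $w$. Put $G_j(0,\theta)=0$ and*
$$G_j(v,\theta)=\int_{J_j(v)}\Big(1-\frac{\varphi(s)}v\Big)\sigma_j(s,v,\theta)\,dD_j(s).$$
*Then every reference allocation satisfies*
$$\Big(1+\frac{w\Lambda}{\delta}\Big)\mathsf{ALG}\ \ge\ (1-\delta)\sum_j\mathbb E\big[v_jx_jG_j(v_j,\theta)\big].$$

*Proof.* Condition on $\theta$, on $t_j$ with $v_j=v>0$, and on $j$ remaining with score $s\in J_j(v)$. Suppose that there is no cheap blocker. By Lemma 2(2), every earlier buyer who takes part of the impression then values it at $v/\Lambda$ or more. Thus, in all cases,
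$$r_j\ge\mathbf 1\{\text{no cheap blocker}\}-\frac\Lambda v\sum_{i\text{ before }j}v_iy_i .$$
By Lemma 3, the conditional expectation of $(v-\tau_j)r_j$ is at least
$$(v-\varphi(s))\,\sigma_j(s,v,\theta)-\Lambda U(\theta)/\delta .$$
Apply Lemma 2(3), keeping only the scores in $J_j(v_j)$. The expected payment of $j$ is at least
$$(1-\delta)\,\mathbb E\Big[x_j\Big(v_jG_j(v_j,\theta)-\frac{w\Lambda}\delta U(\theta)\Big)\Big].$$
Sum over $j$, using $\sum_j\mathbb E[x_j\mid\theta]\le1$ and $\mathbb E[U]=\mathsf{ALG}$. ∎

## 4 Tight Approximation Ratios

### 4.1 Category Constraints

**Theorem 1.** *For $n$ buyers with budgets and downward-closed category constraints, the worst-case ratio is $(1+o(1))\ln\ln n/\ln n$, both with no correlation and with additive correlation. The upper bound holds for i.i.d. values, no budgets, and buyers who each target a set of categories.*

*Proof of the guarantee.* Let $\bar\nu_j=\mathbb E[\nu_j]$. We may choose the reference allocation so that
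$$\mathbb E[v_jx_j]\ge\bar\nu_j\,\mathbb E[x_j]\quad\text{for all }j.\tag{1}$$
Indeed, suppose that $x_j$ violates (1). Then $\mathbb E[x_j\mid\theta]$ lies in $\mathcal P_j$, satisfies (1), and has greater value. Scaling it down to the value of $x_j$ preserves (1) and Definition 4.

Split $\mathsf{CAW}=\sum_j\mathbb E[v_jx_j]$ into $W_{\rm low}+W_{\rm mid}+W_{\rm high}$ according to whether
$$v_j\le\frac{\bar\nu_j}{\ln n},\qquad \frac{\bar\nu_j}{\ln n}<v_j\le8n\bar\nu_j,\qquad\text{or}\qquad v_j>8n\bar\nu_j .$$
By (1), $W_{\rm low}\le\mathsf{CAW}/\ln n$.

*High values.* Serve all buyers by decreasing $\bar\nu_j$, with thresholds $4n\bar\nu_j$. For these deals let $R(\theta)=\mathbb E[\sum_iv_iy_i\mid\theta]$, and put
$$A_j(\theta)=\mathbb E\big[v_jx_j\mathbf 1\{v_j>8n\bar\nu_j\}\mid\theta\big],\qquad\rho_j(\theta)=\mathbb E[r_j\mid\theta].$$
Given $\theta$, the supply $r_j$ is independent of $t_j$. Lemma 2 therefore gives
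$$2\,\mathbb E[R]\ge\mathbb E\Big[\sum_jA_j\rho_j\Big].$$

Fix $\theta$ and let $S=\{j:\eta(\theta)>2n\bar\nu_j\}$. If $j\notin S$, an earlier buyer $i$ can buy only when $\nu_i>2n\bar\nu_i$. This has probability at most $1/(2n)$ by Markov's inequality, so $\rho_j\ge1/2$.

If $j\in S$, then $A_j\le\eta\,\mathbb E[x_j\mid\theta]+\eta/(2n)$. Hence $\sum_{j\in S}A_j\le3\eta/2$. Every sale in this category has value at least $\eta$, so $\eta(1-\rho_j)\le R(\theta)$. It follows that $\sum_{j\in S}A_j(1-\rho_j)\le\frac32R(\theta)$.

Together these bounds give $2\,\mathbb E[R]\ge\frac12W_{\rm high}-\frac32\mathbb E[R]$. Thus $W_{\rm high}\le7\,\mathsf{OPT}$.

*Middle values.* For large $n$, set
$$\delta=\frac1{\ln\ln n},\qquad\Lambda=\frac{\ln n}{(\ln\ln n)^3},\qquad H=\ln(8n\Lambda\ln n).$$
Run Algorithm 1 with $\varphi(s)=e^s$. If $\bar\nu_j>0$, let $D_j$ be uniform on
$$\Big[\ln\frac{\bar\nu_j}{\Lambda\ln n},\ \ln(8n\bar\nu_j)\Big],$$
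an interval of length $H$. If $\bar\nu_j=0$, buyer $j$ has no middle values and $D_j$ is arbitrary.

For a middle value $v$, take $J_j(v)=[\ln(v/\Lambda),\ln v]$, which has probability $w=\ln\Lambda/H$. For other values take the empty interval. If $s_i\ge s\in J_j(v)$, then $\tau_i\ge v/\Lambda$, so cheap blockers are impossible. For middle values, therefore,
$$G_j(v,\theta)=\frac1H\int_0^{\ln\Lambda}(1-e^{-u})\,du\ge\frac{\ln\Lambda-1}H=(1-o(1))\frac{\ln\ln n}{\ln n}.$$
Since $w\Lambda/\delta\le1/\ln\ln n$, Lemma 4 yields $W_{\rm mid}\le(1+o(1))\frac{\ln n}{\ln\ln n}\mathsf{OPT}$. Adding the three parts proves the guarantee. ∎

*Proof of the upper bound.* Fix a rational $\varepsilon\in(0,1/2]$ and integers $K\ge1$ and $\lambda>2/\varepsilon$. Place $N=\lambda^K$ buyers at the leaves of a complete $\lambda$-ary tree. The categories are the internal nodes, and each buyer targets her $K$ ancestors. For $h\in\{1,\dots,K\}$ there are $N/\lambda^h$ nodes of height $h$. Each has $\lambda^h$ leaves below it and probability $c\,\varepsilon^{-h-1}$, where $c$ is a normalizing constant.

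Put $a_m=(\varepsilon\lambda)^m$ and $q_m=\varepsilon\lambda^{-m}$. There is no common value. For each $m\in\{1,\dots,K\}$, a buyer has value $a_m$ with probability $q_m$ and value $2a_m$ with probability $\varepsilon q_m$. Otherwise her value is $0$. Then $2a_m<a_{m+1}$ and $a_mq_m=\varepsilon^{m+1}$, so
$$\mathbb E[v_i\mathbf 1\{v_i\ge a_h\}]\le\kappa\,\varepsilon^{h+1},\qquad\text{where }\kappa=\frac{1+2\varepsilon}{1-\varepsilon}\le1+6\varepsilon\le4.\tag{2}$$

At a node of height $h$, some leaf below it has value $a_h$ with probability at least $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$. Allocating to such a leaf gives
$$\mathsf{CAW}\ge\sum_{h=1}^K\frac N{\lambda^h}\,c\,\varepsilon^{-h-1}\,a_h\,\varepsilon(1-\varepsilon)=cNK(1-\varepsilon).$$

Now fix any deals. Let $\ell_i$ be the least $m\in\{1,\dots,K\}$ such that $i$ buys a positive amount at value at most $a_m$. Set $\ell_i=K+1$ if there is none. We divide the purchases into three groups, writing $h$ for the height of the category.

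*Purchases with $v_i<a_h$.* These have value at most $2a_{h-1}$. Each height contributes at most
$$\frac N{\lambda^h}\,c\,\varepsilon^{-h-1}\cdot2a_{h-1}=\frac{2cN}{\varepsilon^2\lambda}.$$

*Purchases with $v_i\ge a_h$ and $h\le\ell_i$.* By (2), buyer $i$ obtains at most $c\kappa$ at height $\ell_i$. At a height $h<\ell_i$ she buys only values above $a_{\ell_i-1}$, and
$$\mathbb E[v_i\mathbf 1\{v_i>a_{\ell_i-1}\}]\le(2+\kappa)\,\varepsilon^{\ell_i+1}.$$
So she obtains at most $6c\,\varepsilon^{\ell_i-h}$ there. Her total in this group is at most $c\kappa+12c\varepsilon\le c(1+18\varepsilon)$.

*Purchases with $v_i\ge a_h$ and $h>\ell_i$.* Fix a node of height $h\ge2$, and list the leaves below it with $\ell_i<h$ in priority order. By Lemma 1, each clears the impression whenever her value is $2a_{h-1}$. These events are independent and have probability $\varepsilon q_{h-1}$. The $m$-th buyer on the list therefore obtains at most $c\kappa(1-\varepsilon q_{h-1})^{m-1}$. The node contributes at most $c\kappa/(\varepsilon q_{h-1})$, and the whole height at most $4cN/(\varepsilon^2\lambda)$.

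Summing the groups and applying Lemma 1,
$$\frac{\mathsf{OPT}}{\mathsf{CAW}}\le\frac1{1-\varepsilon}\Big(\frac{1+18\varepsilon}K+\frac6{\varepsilon^2\lambda}\Big).\tag{3}$$
For large $n$, choose $\lambda=\lceil\ln n\rceil$, $K=\lfloor\ln n/\ln\lambda\rfloor$ and $\varepsilon=1/\lceil(\ln\ln n)^{1/3}\rceil$. Add $n-N$ buyers who target nothing. Then $1/(\varepsilon^2\lambda)=o(1/K)$, and the right side of (3) is $(1+o(1))\ln\ln n/\ln n$. ∎

### 4.2 Local Constraints with No Correlation

Under a local constraint, a buyer's welfare may come from any part of her value distribution, so (1) is no longer available. We instead spread the thresholds over the quantiles of the pooled distribution of all buyers.

**Theorem 2.** *For $n$ buyers with budgets, downward-closed local constraints and no correlation, the worst-case ratio lies between*
$$(1-o(1))\sqrt{\frac\pi{2n}}\qquad\text{and}\qquad\sqrt{\frac\pi{2n}}+\frac1n .$$
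*The upper bound holds for i.i.d. values, no budgets, and the same targeting rule for every buyer.*

*Proof of the guarantee.* Let $F(a)=\frac1n\sum_i\Pr[\nu_i\le a]$. For $s\le1$ define
$$\varphi(s)=\min\{a\ge0:F(a)\ge s\}.$$
Set $w=\ln n/\sqrt n$, $\Lambda=n^{1/6}$ and $\delta=n^{-1/6}$. Run Algorithm 1 with all scores uniform on $[-w,1]$.

Fix $v>0$ and let $u=\frac1n\sum_i\Pr[\nu_i<v/\Lambda]$. Since the supports are finite, $\varphi(s)<v/\Lambda$ holds exactly when $s\le u$. Take $J_j(v)=[u-w,u]$, which has probability at most $w$.

Consider the score $u-\xi$, where $0\le\xi\le w$. The probability $b_i$ that buyer $i\ne j$ is a cheap blocker satisfies
$$b_i\le\int_{u-\xi}^u\Pr[\varphi(s)<\nu_i<v/\Lambda]\,ds .$$
Hence $b_i\le w$. Since $F(\varphi(s))\ge s$, we also have
$$\sum_{i\ne j}b_i\le n\int_{u-\xi}^u\big(u-F(\varphi(s))\big)\,ds\le\frac{n\xi^2}2 .$$
The blocking events are independent of one another and of $\theta$. Using $1-b\ge e^{-b/(1-w)}$ for $0\le b\le w$, we obtain
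$$G_j(v,\theta)\ge\frac{1-1/\Lambda}{1+w}\int_0^w\exp\Big(-\frac{n\xi^2}{2(1-w)}\Big)d\xi=(1-o(1))\sqrt{\frac\pi{2n}} .$$
The last step uses $w\to0$ and $w\sqrt n\to\infty$. This bound does not depend on $j$, $v$ or $\theta$. As $w\Lambda/\delta=n^{-1/6}\ln n\to0$, Lemma 4 completes the proof. ∎

*Proof of the upper bound.* Let $L\ge2$ be an integer and $z=L^2$. Values are independent and uniform on $\{z,z^2,\dots,z^L\}$. Category $\ell\in\{1,\dots,L\}$ has probability $cz^{-\ell}$, with $c$ a normalizing constant. In category $\ell$, each buyer targets the impressions that she values at most $z^\ell$. Allocating to a buyer of value exactly $z^\ell$ gives
$$\mathsf{CAW}\ge cL\big(1-(1-1/L)^n\big).\tag{4}$$

Fix any deals. Let $z^{\ell_i}$ be the smallest value at which $i$ buys, with $\ell_i=\infty$ if she buys nothing. Call $i$ *active* in category $\ell$ if $\ell_i\le\ell$. Only active buyers buy there. By Lemma 1, an active buyer clears the impression whenever $z^{\ell_i}<v_i\le z^\ell$. This event has probability
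$$b_{i\ell}=(\ell-\ell_i)/L .$$
For an active buyer $j$, let $H_{j\ell}$ be the sum of $b_{i\ell}$ over the active buyers ahead of her. By independence, her purchases at value $z^\ell$ in category $\ell$ are worth at most $(c/L)e^{-H_{j\ell}}$. Purchases below the top targeted value are worth at most $c/z$ per category, or $c/L$ in total.

Let $N_\ell(\alpha)$ count the active buyers with $H_{j\ell}\le\alpha$. The revenue is then at most
$$\frac cL+c\int_0^\infty e^{-\alpha}\,\frac1L\sum_{\ell=1}^LN_\ell(\alpha)\,d\alpha.\tag{5}$$
Among the buyers counted by $N_\ell(\alpha)$, the numbers $b_{i\ell}$ of all but the last sum to at most $\alpha$. For any $\beta>0$ we have $1\le(1-b_{i\ell}/\beta)^++b_{i\ell}/\beta$. Therefore
$$N_\ell(\alpha)\le1+\frac\alpha\beta+\sum_{i:\,\ell_i\le\ell}\Big(1-\frac{b_{i\ell}}\beta\Big)^+ .$$
When we average over $\ell$, each buyer contributes to the last sum at most
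$$\frac1L\sum_{m\ge0}\Big(1-\frac m{L\beta}\Big)^+\le\frac1L+\frac\beta2 .$$
For $\alpha>0$, the choice $\beta=\sqrt{2\alpha/n}$ now gives
$$\frac1L\sum_\ell N_\ell(\alpha)\le1+\frac nL+\sqrt{2n\alpha}.$$
Since $\int_0^\infty e^{-\alpha}\sqrt\alpha\,d\alpha=\sqrt\pi/2$, the bound (5) yields
$$\mathsf{OPT}\le c\Big(\sqrt{\frac{\pi n}2}+1+\frac{n+1}L\Big).$$
Divide by (4) and let $L\to\infty$, so that $L(1-(1-1/L)^n)\to n$. ∎

### 4.3 Local Constraints with Additive Correlation

In the previous example, a buyer's blocking probability grew gradually from one category to the next. With a common value it can jump almost to $1$ in a single step.

**Theorem 3.** *For $n$ buyers with budgets, downward-closed local constraints and additive correlation, the worst-case ratio is exactly $1/n$. The upper bound holds for i.i.d. private components, no budgets, and a common targeting rule that depends only on the buyer's own value.*

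*Proof.* Offer the deal with threshold $0$ to the buyer with the largest $\mathbb E[v_jx_j]$ in a reference allocation. By Lemma 2, this earns at least $\mathsf{CAW}/n$.

For the upper bound, let $L\ge2$ be an integer, $q=L^{-2}$ and $z=L^3$. Category $\ell\in\{1,\dots,L\}$ has probability $cz^{-\ell}$ and common value $\eta=2z^{\ell-1}$. Each $\nu_i$ equals $z^m$ with probability $q$ for every $m\in\{1,\dots,L\}$, and equals $0$ with probability $1-1/L$. Buyer $i$ targets the impressions with
$$v_i\in\{2z^{\ell-1},\ 2z^{\ell-1}+z^\ell:\ 1\le\ell\le L\}.$$
In category $\ell$, the base-$z$ expansion of $v_i$ has exactly one digit larger than $1$, in position $\ell-1$. So $v_i$ determines both $\ell$ and $\nu_i$, and an impression of category $\ell$ is targeted exactly when $\nu_i\in\{0,z^\ell\}$. Allocating to a buyer with $\nu_i=z^\ell$ gives
$$\mathsf{CAW}\ge cL\big(1-(1-q)^n\big)\ge cq\,nL(1-nq).$$

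Fix any deals. The common component of all purchases is worth at most $\mathbb E[\eta]=2cL/z=2cq$. The private component of one buyer's purchases in one category is worth at most $cq$.

Let $\ell_i$ be the lowest category in which $i$ buys, with $\ell_i=\infty$ if there is none. The private components of the buyers' purchases in their own lowest categories total at most $ncq$.

Every targeted value of a category exceeds every targeted value of a lower one. By Lemma 1, in a category $\ell>\ell_i$ buyer $i$ therefore clears all impressions with $\nu_i=0$. List the buyers with $\ell_i<\ell$ in priority order. The $m$-th can buy in category $\ell$ only if all her predecessors on the list have nonzero private components. By independence, she obtains private value at most $cqL^{1-m}$ there. The list thus contributes at most $cqL/(L-1)$.

Summing over categories,
$$\mathsf{OPT}\le cq\Big(2+n+\frac{L^2}{L-1}\Big).$$
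The resulting bound on $\mathsf{OPT}/\mathsf{CAW}$ tends to $1/n$ as $L\to\infty$. ∎

These constraints are convex and contain the zero allocation, and the values follow the additive model of Deng *et al.* [2019]. For $n\ge4$ and large $L$, no sequence of deals earns $\mathsf{CAW}/3$. Their Theorem 2 therefore needs a further assumption on the constraints, whichever algorithm is used.

**Remark.** Downward closure cannot be removed from the additive case of Theorem 1. Let $\nu_i\equiv0$. Take a premium category of probability $\varepsilon$ and value $2$, and an ordinary category of value $1$. Each buyer accepts a quantity of at most $1/n$, of which at least an $\varepsilon$ fraction must be premium. An equal split shows $\mathsf{CAW}\ge1$. By the exchange argument of Lemma 1, the first buyer to take any ordinary inventory exhausts the premium inventory. No later buyer can then buy, so revenue is at most $1/n+2\varepsilon$.

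### 4.4 Few Categories per Buyer

In the examples for Theorems 1–3, each buyer uses many categories. This is necessary.

**Theorem 4.** *Consider instances with any number of buyers, budgets, downward-closed local constraints and additive correlation. Suppose that each buyer's constraint confines her to at most $d$ categories. The worst-case ratio lies between $(1+d^{1/3})^{-3}$ and $1/d$. It is thus $(1-o(1))/d$ as $d\to\infty$.*

*Proof.* For the upper bound, take $K=d$ in (3), let $\lambda\to\infty$, and then let $\varepsilon\to0$.

For the guarantee, fix a reference allocation and let $W(\theta)=\sum_j\mathbb E[v_jx_j\mid\theta]$. Run Algorithm 1 with $\varphi$ the identity. Each remaining buyer $j$ picks one of her categories $\theta_j$ uniformly at random and receives the score $\delta W(\theta_j)$. Buyers with no category are ignored.

Fix a category $\theta$ of buyer $j$ with $W(\theta)>0$. With probability at least $(1-\delta)/d$, she remains and picks $\theta$. In that event, earlier buyers buy only at values above $\delta W(\theta)$. By Lemma 3, the expectation of $r_j$ given this event and $(\theta,t_j)$ is at least
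$$\Big(1-\frac{U(\theta)}{\delta^2W(\theta)}\Big)^+ .$$
Definition 4 gives $\sum_j\mathbb E[(v_j-\delta W(\theta))^+x_j\mid\theta]\ge(1-\delta)W(\theta)$. Lemma 2(3) now yields
$$\mathsf{ALG}\ge\frac{(1-\delta)^2}d\,\mathbb E\Big[W(\theta)-\frac{U(\theta)}{\delta^2}\Big]=\frac{(1-\delta)^2}d\Big(\mathsf{CAW}-\frac{\mathsf{ALG}}{\delta^2}\Big).$$
Hence $\mathsf{CAW}\le\big(d/(1-\delta)^2+1/\delta^2\big)\mathsf{ALG}$. For $\delta=1/(1+d^{1/3})$, the factor equals $(1+d^{1/3})^3$. ∎

## 5 Conclusions

Independent values do not secure a constant fraction of the constraint-aware welfare once buyers' constraints refer to the same inventory categories. For downward-closed category and local constraints, we determined the worst-case fraction up to a factor $1+o(1)$, with and without an additive common value. A constant guarantee returns when each buyer uses boundedly many categories.

Our examples depend on targeting, so they do not determine the best constants for unconstrained buyers or for budgets alone. Two further questions are the exact ratio for a fixed number of categories per buyer, and the effect of distributional assumptions, such as a monotone hazard rate, on the loss in Theorem 1.

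## References

Moshe Babaioff, Liad Blumrosen, Shaddin Dughmi, and Yaron Singer. Posting prices with unknown distributions. In *Innovations in Computer Science*, pages 166–178, 2011.

José Correa, Maximilian Fichtl, Reda Jlibene, Rida Laraki, Vasilis Livanos, Kevin Schewior, and Victor Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

Yuan Deng, Sébastien Lahaie, and Vahab Mirrokni. Preferred deals in general environments. In *Proceedings of the 28th International Joint Conference on Artificial Intelligence*, 2019.

Luc Devroye. Records, the maximal layer, and uniform distributions in monotone sets. *Computers & Mathematics with Applications*, 25(5):19–31, 1993.

MohammadTaghi Hajiaghayi, Robert Kleinberg, and Tuomas Sandholm. Automated online mechanism design and prophet inequalities. In *Proceedings of the 22nd AAAI Conference on Artificial Intelligence*, 2007.

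Theodore P. Hill and Robert P. Kertz. A survey of prophet inequalities in optimal stopping theory. *Contemporary Mathematics*, 125:191–207, 1992.

Nicole Immorlica, Sahil Singla, and Bo Waggoner. Prophet inequalities with linear correlations and augmentations. In *Proceedings of the 21st ACM Conference on Economics and Computation*, 2020.

Anthony Kim, Vahab Mirrokni, and Hamid Nazerzadeh. Deals or no deals: Contract design for online advertising. *Operations Research*, 69(5):1450–1467, 2021.

Vahab Mirrokni and Hamid Nazerzadeh. Deals or no deals: Contract design for online advertising. In *Proceedings of the 26th International Conference on World Wide Web*, pages 7–14, 2017.

Bo Peng and Zhihao Gavin Tang. Order selection prophet inequality: From threshold optimization to arrival time design. In *63rd Annual Symposium on Foundations of Computer Science*, 2022.
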